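# Near-Optimal Regret for Distributed Adversarial Bandits: A Short Proof via Exact Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the adversarial $K$-armed bandit problem in which $N$ agents see only local losses, communicate by gossip, and are judged on the network-average loss. Qiu, Zhang and Cesa-Bianchi (2026) showed that regret $\widetilde{\mathcal O}\big(\sqrt{(\rho^{-1/2}+K/N)T}\big)$ is achievable over $T$ rounds, where $\rho$ is the spectral gap of the gossip matrix. We give a short, self-contained proof. Our agents gossip integer counts and round the result, so they all maintain exactly the same distribution and the regret analysis is that of one exponential-weights learner. This gives the bound $2\sqrt{(B+K/N)T\ln K}$ with $B=\lceil 3\rho^{-1/2}\ln(6N/\rho)\rceil$, which implies the earlier bound, constants included, and contains no logarithm of $T$. The same tools give a brief analysis of the original algorithm and correct a constant in its stated guarantee.

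## 1 Introduction

In a distributed bandit problem, each node of a network repeatedly selects an arm and observes its own loss for that arm. Its performance, however, is measured by the loss averaged over all nodes. A node can learn this average only through its neighbors, and gossip protocols, which repeatedly form local weighted averages, are the standard way of doing so.

The speed of gossip is governed by the spectral gap $\rho$. With full information, Wan et al. (2024) obtained regret of order $\rho^{-1/4}\sqrt T$ up to logarithmic factors. With bandit feedback, Yi and Vojnović (2023) obtained $\widetilde{\mathcal O}(\rho^{-1/3}(KT)^{2/3})$, where $\widetilde{\mathcal O}$ hides logarithms of $K,N,T$. The main theorem of Qiu, Zhang and Cesa-Bianchi (2026), henceforth QZC, improves this to the near-optimal rate $\widetilde{\mathcal O}\big(\sqrt{(\rho^{-1/2}+K/N)T}\big)$.

Their proof is the only one we know of. It passes through a reduction to delayed feedback, a ghost learner, two three-term regret decompositions, a Lipschitz estimate for regularized minimizers, and a comparison of importance weights. Most of these steps are needed because gossip leaves the agents with slightly different distributions. This leads us to ask:

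<p align="center"><i>Can the near-optimal rate be proved without tracking any disagreement between agents?</i></p>

**Contributions and technical challenges.** We show that it can. When agents sample from different distributions, each applies its own importance weights before communicating. The messages can then be huge, so forced exploration is used to bound them. The residual gossip error in turn keeps the distributions different.

We break this cycle by gossiping *integer counts* and applying the importance weights *afterwards*. An integer known to within less than $1/2$ is known exactly, so rounding gives all agents the same totals, and hence the same next distribution. No exploration, ghost learner, stability estimate or error term remains. What is left is the textbook exponential-weights inequality and the variance of a sum of Bernoulli variables. The result (Theorem 2) holds in the same model as that of QZC and implies their bound (Corollary 3). Its complete proof, including the convergence of gossip, occupies Appendices A, B.1 and B.2 and imports no results.

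The theorem of QZC is stated for a particular algorithm, so we also analyze that algorithm (Theorem 4). There, one coordinatewise inequality replaces both regret decompositions. We obtain their printed bound after doubling their learning rate, and $9/8$ times its leading term without doubling. Some correction of this kind is necessary (Proposition 5).

### 1.1 Related works

**Gossip and exact aggregation.** We use the accelerated gossip of Liu and Morse (2011). QZC bound its error by citing Ye et al. (2023, Proposition 1), who assume a positive semidefinite gossip matrix. We use the classical characteristic-root argument for two-step iterations (Polyak, 1964), which also handles negative eigenvalues. Recovering an integer count from an accurate gossip estimate is an old device in distributed computing; see, for example, the quantile computation of Kempe et al. (2003).

**Distributed $K$-armed bandits.** QZC is the closest work. We keep their schedule, which builds on Wan et al. (2024): the distribution is frozen during a block while the previous block's data are gossiped. Like them, we handle the resulting delay with two interleaved learners (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Our analysis of their algorithm in Section 4 retains their ghost learner and sharpens their comparison of importance weights.

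**Single-learner bandits.** The learner that our network simulates is a batched form of Exp3 (Auer et al., 2002), analyzed as in Bubeck and Cesa-Bianchi (2012). The $K/N$ scaling from $N$ observations per round appears in Seldin et al. (2014). Replacing a bounded observation by a coin toss with the same mean is familiar from Agrawal and Goyal (2012). Our contribution is to combine these devices so that consensus error never enters the regret analysis.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$, let $\mathbf e_k$ be the $k$-th basis vector, and let $\mathbf 1$ be the all-ones vector. As in QZC, $K\ge2$ and $T\ge3$.

**Distributed $K$-armed bandits.** The agents $i\in[N]$ are the nodes of a connected undirected graph. Losses $\ell_t(i,k)\in[0,1]$ are fixed in advance, and $\bar\ell_t(k)=\frac1N\sum_i\ell_t(i,k)$. In round $t$, agent $i$ draws an arm $A_t(i)$ using fresh private randomness and sees only $\ell_t(i,A_t(i))$. The regret is
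$$
\mathrm{Reg}_T=\max_{i\in[N]}\max_{k\in[K]}\ \mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t(i))-\bar\ell_t(k)\big)\le T .
$$

**Gossip protocol.** The agents know a symmetric doubly stochastic $N\times N$ matrix $W$ whose off-diagonal entries vanish outside the edges. Its second largest singular value is $1-\rho$, with $0<\rho\le1$. In each round they perform one step of
$$
\mathbf x^{b+1}=(1+\kappa)W\mathbf x^b-\kappa\,\mathbf x^{b-1},\qquad \mathbf x^{-1}=\mathbf x^0=\mathbf x\in\mathbb R^N, \tag{1}
$$
where agent $i$ holds the entry $x^b(i)$. One copy of (1) is run for each arm, so a message consists of $K$ numbers.

**Blocks.** Given a block length $B$, split $[T]$ into consecutive blocks $\mathcal T_1,\dots,\mathcal T_M$. Their lengths $B_\tau$ equal $B$, except that the last may be shorter. Put $L_\tau(k)=\sum_{t\in\mathcal T_\tau}\bar\ell_t(k)\in[0,B_\tau]$, and let $\mathbb E_\tau$ denote expectation given everything before block $\tau$. If agent $i$ samples from $\mathbf p_\tau(i)$ throughout block $\tau$, then
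$$
\mathrm{Reg}_T=\max_{i,k}\ \mathbb E\sum_{\tau=1}^M\langle \mathbf p_\tau(i)-\mathbf e_k,\mathbf L_\tau\rangle. \tag{2}
$$

**The target bound.** The main theorem of QZC states the bound $\mathrm{Reg}_T\le 2R+10$, where
$$
R=\sqrt{2\Big(B_0+\frac{3K}N\Big)T\ln K},\qquad
B_0=\left\lceil\frac{\ln\big((KT)^6\sqrt{14N}\big)}{(1-1/\sqrt2)\sqrt\rho}\right\rceil\ \ge\ \frac{3\ln\big((KT)^6\sqrt{14N}\big)}{\sqrt\rho}. \tag{3}
$$

## 3 Distributed $K$-armed Bandits: An Exact Reduction to a Single Learner

> **Algorithm 1: Count, gossip, round** (agent $i$)
>
> **Input:** $T$, $W$, block length $B$, mixing coefficient $\kappa$, learning rate $\eta$.
>
> **Initialization:** $\mathbf p_1(i)=\mathbf p_2(i)=\mathbf 1/K$.
>
> For $\tau=1,\dots,M$, skipping steps 2 and 3 when $\tau+2>M$:
>
> 1. **Count, during block $\tau$.** In each round $t$, play $A_t(i)\sim\mathbf p_\tau(i)$ and toss a fresh coin with heads probability $\ell_t(i,A_t(i))$. Let $n_\tau(i,k)$ be the number of heads obtained with arm $k$ in this block.
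> 2. **Gossip and round, during block $\tau+1$.** For each $k$, run $B$ steps of (1) from $x(i)=n_\tau(i,k)$. Let $S_\tau(i,k)$ be the integer nearest to $Nx^B(i)$.
> 3. **Update, before block $\tau+2$.** Set
> $$p_{\tau+2}(i,k)\ \propto\ p_\tau(i,k)\exp\Big(-\eta\,\frac{S_\tau(i,k)}{N\,p_\tau(i,k)}\Big).$$

Step 2 for one block runs alongside step 1 for the next, so the algorithm uses at most one gossip step per round. Two features distinguish it from the algorithm of QZC.

- **Integer inputs (exact agreement).** The coin tosses make every network total an integer, so a small gossip error can be removed entirely.
- **Late importance weighting (bounded inputs).** The division by $p_\tau(i,k)$ follows the communication. The inputs to gossip are therefore at most $B$, however small the probabilities become.

We choose
$$
B=\left\lceil\frac{3\ln(6N/\rho)}{\sqrt\rho}\right\rceil,\qquad \kappa=e^{-2\sqrt\rho},\qquad \eta=2\sqrt{\frac{\ln K}{(B+K/N)T}}. \tag{4}
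$$
The next lemma, proved in Appendix B.1, says that rounding always succeeds with these values.

**Lemma 1.** *Let $B,\kappa$ be as in (4) and let $\mathbf x\in\{0,\dots,B\}^N$. For every $i$, the integer nearest to $Nx^B(i)$ is $\sum_jx(j)$.*

Our main result is the following.

**Theorem 2.** *For every gossip matrix and every loss sequence, Algorithm 1 with parameters (4) satisfies*
$$
\mathrm{Reg}_T\le2\sqrt{\Big(B+\frac KN\Big)T\ln K}.
$$

**Corollary 3.** *Under the same conditions, $\mathrm{Reg}_T\le 2R=\widetilde{\mathcal O}\big(\sqrt{(\rho^{-1/2}+K/N)T}\big)$.*

Thus the bound of QZC holds for all values of the parameters. Theorem 2 is stronger, because $B$ depends only on the network while $B_0$ grows with $\ln(KT)$. In a separate theorem, which we neither use nor reprove, QZC give the lower bound $\Omega\big(\sqrt{(\rho^{-1/2}\ln K+K/N)T}\big)$ on suitable networks. Theorem 2 matches it up to a logarithmic factor that is independent of $T$.

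**Proof Sketch of Theorem 2.** By Lemma 1, all agents hold one distribution $\mathbf p_\tau$. The total count of arm $k$ in block $\tau$ is then a sum of conditionally independent Bernoulli variables. Its mean is $Np_\tau(k)L_\tau(k)$, and its variance is at most its mean. Inserting these two moments into the exponential-weights inequality gives $\frac{2\ln K}\eta+\frac\eta2(B+\frac KN)T$. Appendix B.2 writes this out.

## 4 Regret Bounds for the Original Algorithm

We now turn to the algorithm in the main theorem of QZC, namely their Algorithms 1–3 with the entropy regularizer. It uses blocks of length $B_0$ and the mixing coefficient $\kappa_0=1/\big(1+\sqrt{1-(1-\rho)^2}\big)$. Starting from $\mathbf p'_1(i)=\mathbf p'_2(i)=\mathbf 1/K$, agent $i$ samples in block $\tau$ from $\mathbf p_\tau(i)$ and computes $\mathbf y_\tau(i)$, where
$$
p_\tau(i,k)=\Big(1-\frac1T\Big)p'_\tau(i,k)+\frac1{KT},\qquad
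y_\tau(i,k)=\sum_{t\in\mathcal T_\tau}\frac{\ell_t(i,k)\,\mathbb I\{A_t(i)=k\}}{p_\tau(i,k)}.
$$
During block $\tau+1$ it gossips $\mathbf y_\tau(i)$ and obtains $\mathbf z_\tau(i)$. It then sets $p'_{\tau+2}(i,k)\propto p'_\tau(i,k)e^{-\eta z_\tau(i,k)}$. The learning rate printed by QZC is $\eta_0=(\ln K)/R$.

**Theorem 4.** *For every $\eta\in(0,1]$, this algorithm satisfies*
$$
\mathrm{Reg}_T\le\frac{2\ln K}\eta+\frac\eta2\Big(B_0+\frac{3K}{2N}\Big)T+1 .
$$
*In particular, $\mathrm{Reg}_T\le\frac32R+1$ for $\eta=2\eta_0$, and $\mathrm{Reg}_T\le\frac94R+1$ for $\eta=\eta_0$.*

The proof, in Appendix C.1, shows that $\mathbf p_\tau(i)\ge(1-1/T)\mathbf q_\tau$ coordinatewise, where $\mathbf q_\tau$ is the ghost learner fed with exact averages. This one inequality controls both the agents' excess loss and the variance of their estimates.

The value $2R+10$ cannot be obtained with $\eta_0$ itself. When QZC add the bounds for odd and even blocks (their Appendix B.3), the term $(\ln K)/\eta$ is counted only once. This slip has no effect on the rate, but Appendix C.2 shows that it does affect the statement.

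**Proposition 5.** *Fix any gossip matrix. Let $K=2$, $\ell_t(i,1)=0$ and $\ell_t(i,2)=1$ for all $t,i$. With $\eta=\eta_0$, the original algorithm has $\mathrm{Reg}_T>2R+10$ for all sufficiently large $T$.*

## Appendix A. Auxiliary Results

Both lemmas below are standard. We prove them so that nothing needs to be imported.

**Lemma 6.** *Let $\eta>0$ and $\mathbf Z_1,\dots,\mathbf Z_M\in[0,\infty)^K$. Define distributions by $\mathbf q_1=\mathbf q_2=\mathbf 1/K$ and $q_{\tau+2}(k)\propto q_\tau(k)e^{-\eta Z_\tau(k)}$. For every arm $a$,*
$$
\sum_{\tau=1}^M\langle\mathbf q_\tau-\mathbf e_a,\mathbf Z_\tau\rangle\le\frac{2\ln K}\eta+\frac\eta2\sum_{\tau=1}^M\sum_kq_\tau(k)Z_\tau(k)^2 .
$$

*Proof.* Using $\ln x\le x-1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$
\ln\frac{q_\tau(a)}{q_{\tau+2}(a)}=\eta Z_\tau(a)+\ln\sum_kq_\tau(k)e^{-\eta Z_\tau(k)}
\le-\eta\langle\mathbf q_\tau-\mathbf e_a,\mathbf Z_\tau\rangle+\frac{\eta^2}2\sum_kq_\tau(k)Z_\tau(k)^2 .
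$$
Summed over $\tau$, the left side telescopes to $\ln\frac{q_1(a)q_2(a)}{q_{M+1}(a)q_{M+2}(a)}\ge-2\ln K$. ∎

**Lemma 7.** *Let $e^{-2\sqrt\rho}\le\kappa\le1$, and let $\mathbf x\in[0,C]^N$ have mean $\bar x$. For all $i$ and all $b\ge0$, the iterates (1) satisfy*
$$
|x^b(i)-\bar x|\le(2b+1)\,\kappa^{b/2}\,C\sqrt N .
$$

*Proof.* We have $\mathbf x^b=P_b(W)\mathbf x$, where $P_{-1}=P_0=1$ and $P_{b+1}(\lambda)=(1+\kappa)\lambda P_b(\lambda)-\kappa P_{b-1}(\lambda)$. Since $P_b(1)=1$,
$$
\mathbf x^b-\bar x\mathbf 1=P_b(W)(\mathbf x-\bar x\mathbf 1).
$$
The vector $\mathbf x-\bar x\mathbf 1$ is orthogonal to $\mathbf 1$ and has Euclidean norm at most $C\sqrt N$. As $W$ is symmetric, it suffices to show $|P_b(\lambda)|\le(2b+1)\kappa^{b/2}$ for real $|\lambda|\le1-\rho$.

For such $\lambda$,
$$
\frac{1+\kappa}{2\sqrt\kappa}\,|\lambda|\le(1-\rho)\cosh\sqrt\rho\le e^{-\rho}e^{\rho/2}\le1 .
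$$
Hence the roots $u,v$ of $z^2-(1+\kappa)\lambda z+\kappa$ are complex conjugates of modulus $\sqrt\kappa\le 1$. The recurrence reads $P_{b+1}-uP_b=v(P_b-uP_{b-1})$, so $P_b-uP_{b-1}=v^b(1-u)$. Therefore $|P_b|\le\sqrt\kappa\,|P_{b-1}|+2\kappa^{b/2}$, and the claim follows by induction from $P_0=1$. ∎

## Appendix B. Omitted Proof Details for Section 3

### B.1 Omitted Proof Details for Lemma 1

Let $y=B\sqrt\rho\ge3\ln(6N/\rho)$. Apply Lemma 7 with $b=C=B$. Since $2B+1\le 3B$ and $y^2e^{-y/2}\le16/e^2$,
$$
\Big|Nx^B(i)-\sum_jx(j)\Big|\le\frac{3N^{3/2}}\rho\,y^2e^{-y}
\le\frac{3N^{3/2}}\rho\cdot\frac{16}{e^2}\Big(\frac\rho{6N}\Big)^{3/2}
\le\frac{48}{e^2\,6^{3/2}}<\frac12 .\qquad∎
$$

### B.2 Omitted Proof Details for Theorem 2

Let $S_\tau(k)=\sum_in_\tau(i,k)$. By Lemma 1, step 2 returns $S_\tau(k)$ at every agent. By induction, all agents use the same strictly positive distribution $\mathbf p_\tau$, and these distributions form the sequence of Lemma 6 for
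$$
Z_\tau(k)=\frac{S_\tau(k)}{Np_\tau(k)} .
$$

Condition on everything before block $\tau$, which determines $\mathbf p_\tau$. For each $k$, the total $S_\tau(k)$ is a sum of independent Bernoulli variables, one for each $(i,t)\in[N]\times\mathcal T_\tau$, with means $p_\tau(k)\ell_t(i,k)$. Its mean is $Np_\tau(k)L_\tau(k)$ and its variance is at most its mean. Hence $\mathbb E_\tau\mathbf Z_\tau=\mathbf L_\tau$ and
$$
\sum_kp_\tau(k)\,\mathbb E_\tau\big[Z_\tau(k)^2\big]\le\sum_k\Big(p_\tau(k)L_\tau(k)^2+\frac{L_\tau(k)}N\Big)\le B_\tau\Big(B+\frac KN\Big).
$$
Take expectations in Lemma 6. By (2), $\sum_\tau B_\tau=T$ and the choice of $\eta$,
$$
\mathrm{Reg}_T\le\frac{2\ln K}\eta+\frac\eta2\Big(B+\frac KN\Big)T=2\sqrt{\Big(B+\frac KN\Big)T\ln K}.\qquad∎
$$

### B.3 Omitted Proof Details for Corollary 3

If $B_0>T$, then $\mathrm{Reg}_T\le T\le R$. Otherwise $\rho^{-1/2}\le B_0\le T$, and (3) gives
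$$
2B_0\ge3\rho^{-1/2}\ln\big(14N(KT)^{12}\big)\ge3\rho^{-1/2}\ln(6N/\rho).
$$
Since $2B_0$ is an integer, $B\le2B_0$. The bound of Theorem 2 is therefore at most $2R$. ∎

## Appendix C. Omitted Proof Details for Section 4

### C.1 Omitted Proof Details for Theorem 4

The claimed bound is at least $2\sqrt{B_0T\ln K}$, which exceeds $T$ if $B_0>T$. So assume $B_0\le T$. Let $\mathbf Z_\tau=\frac1N\sum_i\mathbf y_\tau(i)$, and let $\mathbf q_\tau$ be the corresponding sequence in Lemma 6.

**The coordinatewise inequality.** Write $\kappa_0=1/(1+s)$, where $s=\sqrt{\rho(2-\rho)}$ satisfies $\sqrt\rho\le s\le\min\{1,2\sqrt\rho\}$. From $2^s\le1+s\le e^s$ we get $e^{-2\sqrt\rho}\le\kappa_0\le e^{-2\sqrt\rho/3}$. Since $0\le y_\tau(i,k)\le B_0KT$, Lemma 7 and (3) give, for $\tau\le M-2$,
$$
|z_\tau(i,k)-Z_\tau(k)|\le\frac{3B_0\cdot B_0KT\sqrt N}{(KT)^6\sqrt{14N}}\le\frac1{2KT^2}.
$$
Both $\mathbf p'_\tau(i)$ and $\mathbf q_\tau$ are normalized exponentials of sums over the earlier blocks with the same parity as $\tau$. There are at most $T$ such blocks and $\eta\le1$, so corresponding exponents differ by at most $1/(2KT)$. Thus
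$$
p'_\tau(i,k)\ge e^{-1/(KT)}q_\tau(k)\ge q_\tau(k)-\frac1{KT}.
$$
The uniform exploration term makes up this deficit:
$$
p_\tau(i,k)\ge\Big(1-\frac1T\Big)q_\tau(k). \tag{5}
$$

**Bounding the regret.** By (5), the vector $\mathbf p_\tau(i)-(1-1/T)\mathbf q_\tau$ is nonnegative with total mass $1/T$. Hence
$$
\langle\mathbf p_\tau(i),\mathbf L_\tau\rangle\le\langle\mathbf q_\tau,\mathbf L_\tau\rangle+B_\tau/T .
$$
Replacing $\mathbf p_\tau(i)$ by $\mathbf q_\tau$ in (2) therefore costs at most $1$.

Now condition on everything before block $\tau$, which determines $\mathbf q_\tau$ and all $\mathbf p_\tau(i)$. Then $Z_\tau(k)$ has mean $L_\tau(k)$ and is a sum of $NB_\tau$ independent terms. By (5) and $T\ge3$, each term contributed by agent $i$ has variance at most $\frac1{N^2p_\tau(i,k)}\le\frac3{2N^2q_\tau(k)}$. Consequently,
$$
\sum_kq_\tau(k)\,\mathbb E_\tau\big[Z_\tau(k)^2\big]\le B_\tau\Big(B_0+\frac{3K}{2N}\Big).
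$$
Taking expectations in Lemma 6 proves the first claim.

Finally, $2\eta_0\le1$ because $B_0\ge\ln K$ and $T\ge3$. For $\eta=c\eta_0$ with $c\in\{1,2\}$, the bound is at most $(2/c+c/4)R+1$. ∎

### C.2 Omitted Proof Details for Proposition 5

Take $T$ large enough that $B_0\le T$, and keep the notation of Appendix C.1. Put $h=\eta_0B_0$, $m=\lfloor T/(2B_0)\rfloor$ and $\phi(y)=1/(1+e^y)$. On $[0,\infty)$, the function $\phi$ is convex, is at most $e^{-y}$, and has integral $\ln2$.

Here $Z_\tau(1)=0$, while $Z_\tau(2)\ge0$ has mean $B_\tau$. For $0\le j<m$, each block $\tau\in\{2j+1,2j+2\}$ has $j$ predecessors of the same parity, and $q_\tau(2)=\phi\big(\eta_0\sum_rZ_r(2)\big)$ with $r$ ranging over them. Jensen's inequality gives $\mathbb E\,q_\tau(2)\ge\phi(jh)$. By (5), and because the trapezoid rule overestimates the integral of a convex function,
$$
\begin{aligned}
\mathrm{Reg}_T+1&\ge2B_0\sum_{j=0}^{m-1}\phi(jh)
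\ge\frac2{\eta_0}\int_0^{mh}\phi(y)\,dy+B_0\big(\phi(0)-\phi(mh)\big)\\
&\ge2R+\frac{B_0}2-\Big(\frac2{\eta_0}+B_0\Big)e^{-mh}.
\end{aligned}
$$
As $T\to\infty$, we have $B_0=\Theta(\ln T)$, $1/\eta_0=\Theta(\sqrt{T\ln T})$ and $mh=\Theta(\sqrt{T/\ln T})$. The last term tends to $0$ while $B_0/2\to\infty$, so $\mathrm{Reg}_T-2R\to\infty$. ∎
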